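\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Single index mean regression with covariate dependent censoring: exact rates in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the index of a single-index mean regression model can be estimated when the response is right-censored and the censoring depends on $d$ Gaussian covariates. If the conditional hazards of the response and of the censoring have $\alpha$ and $\beta$ derivatives, the minimax rate for $d\le n\le e^{cd}$ is
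\[
\psi_{n,d}=\left(\frac{\log(d/\log n)}{\log n}\right)^{(\alpha+\beta)/2}.
\]
It is attained adaptively, in polynomial time, by an extension of the Kaplan-Meier weights. We then impose an index structure on the hazards, with a single index for the censoring. Root-$n$ estimation becomes possible, but the best rate of statistical query algorithms remains exactly $\psi_{n,d}$. This holds even if the link is known and the censoring is arbitrarily light. Under the worst-case quantum hardness of lattice problems, no polynomial-time estimator has a polynomial rate.
\end{abstract}

\section{Introduction}

The single-index model describes the regression of a response $Y$ on a vector $X\in\R^d$ by
\begin{equation}\label{sim}
E[Y\mid X]=f(\theta_0'X),
\end{equation}
with $f$ and $\theta_0$ unknown. Its purpose is to escape the curse of dimensionality. It constrains only the mean, so the residual may depend on $X$ in other directions. With complete data, $\theta_0$ can be estimated at rate $n^{-1/2}$ by $M$-estimation (Ichimura, 1993) or by average derivatives (H\"ardle and Stoker, 1989).

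Under right censoring, the data are $n$ independent copies of $(X,T,\delta)$, where
\[
T=Y\wedge C,\qquad \delta=\one_{Y\le C}.
\]
Lu and Burke (2005) adapted average derivatives to this setting. Lopez (2008) proved asymptotic normality of $M$-estimators built on the weights of Stute (1993) or on the synthetic data of Koul, Susarla and Van Ryzin (1981). These works require that, given $Y$, the probability of being censored does not depend on $X$. Lopez, Patilea and Van Keilegom (2013) let $C$ depend on $X$ through one index. They obtained root-$n$ estimation in a truncated version of (\ref{sim}) for fixed $d$, provided that a root-$n$ estimator of the censoring index is supplied (their condition (C0)).

Two questions remain. Does (\ref{sim}) still remove the curse of dimensionality if $Y$ and $C$ are only independent given $X$? If not, does an index assumption on the censoring remove it?

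For related missing data problems, Robins and Ritov (1997) showed that uniform consistency fails without smoothness, and Robins et al.\ (2009) obtained lower bounds over H\"older classes in fixed dimension. These results do not answer the first question. If $Y$ is missing at random, (\ref{sim}) still holds among the complete cases, and the missingness mechanism can be ignored. Likewise, if the whole law of $Y$ given $X$ depends on $\theta_0'X$, then so does the observable hazard. The difficulty studied here comes from combining censoring with a model for the mean alone.

On the computational side, Damian et al.\ (2024) determined the sample size that statistical query algorithms need in uncensored Gaussian single-index models. There is no gap in that setting when the average derivative of $f$ is nonzero. Verchand et al.\ (2026) and Diakonikolas, Kane and Pittas (2026) found gaps for Gaussian data missing not at random, a problem whose statistical rate is already logarithmic.

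In this paper we answer both questions for Gaussian covariates and bounded follow-up. The table gives the rates for $\theta_0$ when the average derivative is nonzero and $\alpha\beta\ge3$.
\begin{center}
\begin{tabular}{lcc}
\hline\hline
 & all estimators & statistical queries\\
\hline
smooth hazards & $\asymp\psi_{n,d}$ & $\asymp\psi_{n,d}$\\
smooth hazards with index structure & $\lesssim\sqrt{d/n}$ & $\asymp\psi_{n,d}$\\
\hline\hline
\end{tabular}
\end{center}
Without the index structure, no sample size polynomial in $d$ gives uniform consistency. With it, the information is present in the data, but statistical query algorithms gain no more than a constant factor. The results in the table are unconditional. For arbitrary polynomial-time algorithms we prove a weaker statement under a lattice assumption: no polynomial rate is possible.

Several ideas are borrowed. Our weights combine Efron's (1967) redistribution to the right with moment balancing, for which see Chan, Yam and Zhang (2016) and, for survival data, Pham et al.\ (2023) and Xu et al.\ (2026). Perturbing two nuisance functions in a correlated way is the device of Robins and Ritov (1997) and Robins et al.\ (2009). Here it must be done while preserving (\ref{sim}) exactly. Hiding a direction by matching moments is due to Diakonikolas, Kane and Stewart (2017). See Diakonikolas et al.\ (2025) for a version with labels, and Diakonikolas et al.\ (2021) for the related optimality of polynomial regression in agnostic learning. Song, Zadik and Bruna (2021) applied continuous LWE to periodic links.

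Section \ref{secmodel} contains the model and the estimator. The minimax rate is obtained in Section \ref{secrate}, and single-index censoring is studied in Section \ref{secindex}. Technical proofs are collected in Section \ref{secapp}.

\section{Model assumptions and methodology}\label{secmodel}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The norm $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ of functions refer to the standard Gaussian measure. Let $\Pol_k$ be the space of polynomials of degree at most $k$. Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials, and $Z\sim\mathcal N(0,1)$. Since the sign of $\theta_0$ is not identified, the loss is
\[
\dist(\theta,\theta_0)=\min\{|\theta-\theta_0|,\,|\theta+\theta_0|\}.
\]
Fix integers $\ell\ge1$ and $\alpha,\beta\ge0$, and numbers $L,\rho>0$.

\begin{assum}\label{a1}
$X\sim\mathcal N(0,I_d)$ and $Y\in(0,1]$. Model (\ref{sim}) holds with $|\theta_0|=1$ and $|E[f(Z)H_\ell(Z)]|\ge\rho$.
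\end{assum}

Every nonconstant link satisfies the last condition for some $\ell$ and $\rho$. The case $\ell=1$ is that of a nonzero average derivative.

\begin{assum}\label{a2}
$Y$ and $C$ are independent given $X$. There are functions $\lambda,\mu:[0,1]\times\R^d\to[0,L]$ such that
\begin{align*}
S(t,x)&:=\PP(Y>t\mid X=x)=e^{-\int_0^t\lambda(s,x)ds},\qquad t<1,\\
\bar G(t,x)&:=\PP(C>t\mid X=x)=e^{-\int_0^t\mu(s,x)ds},\qquad t\le1 .
\end{align*}
\end{assum}

Thus $Y$ is a lifetime restricted to the horizon $1$, where it has an atom. Since $\bar G\ge e^{-L}$, the law of $(X,Y)$ is identified and no tail problem arises.

\begin{assum}\label{a3}
For $1\le j\le\alpha$, $\nabla_x^j\lambda$ is continuous in $(t,x)$ and $\sup_t\|\nabla_x^j\lambda(t,\cdot)\|_{4\alpha}\le L$. The same holds for $\mu$, with $\beta$ in place of $\alpha$.
\end{assum}

Let $\mathcal S$ be the set of laws satisfying Assumptions \ref{a1} to \ref{a3}. Unless stated otherwise, we work in the range
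\begin{equation}\label{range}
3\le d\le n\le e^{d/150},
\end{equation}
which forces $d>1000$. Put
\[
\Lambda=\frac{d}{\log n},\qquad k_*=\frac{\log n}{\log\Lambda},\qquad \psi_{n,d}=k_*^{-(\alpha+\beta)/2}.
\]
Then $\log\Lambda\ge5$ and $1\le k_*\le\log n$. The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $n$, $d$ or $k$. In the lower bounds they do not depend on $L$ or $\rho$ either.

\subsection{Estimating the distribution function}

Let $k$ be the largest integer such that $3^kN\le n^{1/4}$, where $N=\binom{d+k}{k}=\dim\Pol_k$. Let $J=\lceil n^{1/20}\rceil$, $h=1/J$, $t_j=jh$ and $I_j=(t_{j-1},t_j]$. Define
\[
R_j=\one_{T>t_j},\qquad U_j=R_{j-1}-(1-\delta)\one_{T\in I_j}.
\]
So $U_j$ marks the subjects who enter period $j$ and are not censored during it. We pass the weight of the censored subjects to these subjects, in a way that preserves all covariate moments up to degree $k$. Precisely, let $\PP_n$ be the empirical measure, set $w_0=1$, and define $w_j\in\Pol_k$ recursively by the linear system
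\begin{equation}\label{balance}
\PP_n[U_j\,w_j(X)\,p(X)]=\PP_n[R_{j-1}\,w_{j-1}(X)\,p(X)]\qquad\text{for all }p\in\Pol_k .
\end{equation}
Put $w_j=0$ if the system is singular. The law of $(X,Y)$ is estimated by the signed measure $\hat F$ given by
\[
\int\phi\,d\hat F=\sum_{j=1}^J\PP_n[\delta\one_{T\in I_j}\,w_j(X)\,\phi(X,T)].
\]
For $k=0$ these are the Kaplan-Meier weights for grouped data. The construction does not use $\alpha$, $\beta$, $L$ or $\rho$.

\subsection{Estimation of the single-index parameter}

Let $\mathbf H(x)$ be the Hermite tensor of order $\ell$, that is, the symmetric tensor with $\mathbf H(x)\cdot\theta^{\otimes\ell}=H_\ell(\theta'x)$ for all unit $\theta$. It satisfies $\|\mathbf H\cdot M\|_2\le|M|$ for every tensor $M$, and
\[
M_0:=E[Y\mathbf H(X)]=E[f(Z)H_\ell(Z)]\,\theta_0^{\otimes\ell}.
\]
For $\ell=1$ this is the identity behind Brillinger's (1983) estimator. We define $\hat\theta$ as a leading left singular vector of
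\[
\hat M=\int y\,\mathbf H(x)\,d\hat F(x,y),
\]
viewed as a $d\times d^{\ell-1}$ matrix. If $k<\ell$, we let $\hat\theta$ be any unit vector. Since $N\le n^{1/4}$, the computation takes time polynomial in $n$.

The best rank one approximation of $\hat M$ is within $2|\hat M-M_0|$ of $M_0$. Hence, whatever the tensor $\hat M$,
\begin{equation}\label{svd}
\dist(\hat\theta,\theta_0)\le 3\rho^{-1}|\hat M-M_0|.
\end{equation}

For comparison, suppose that $C$ is independent of $(X,Y)$. The Kaplan-Meier estimator of $\bar G$ then has uniform error $O_P(n^{-1/2})$, and $E|\mathbf H(X)|^2\le d^\ell$. So the ordinary Kaplan-Meier weights and (\ref{svd}) give the rate $d^{\ell/2}n^{-1/2}$ in polynomial time.

\section{Optimal estimation of $\theta_0$}\label{secrate}

\begin{theorem}\label{minimax}
Assume (\ref{range}).

i) We have $\sup_{\mathcal S}E[\dist(\hat\theta,\theta_0)]\le K\psi_{n,d}$.

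ii) For every $\gamma\in(0,1)$ there are constants $L_0,\rho_0,c>0$ and a link $f$ with the following property. If $L\ge L_0$ and $\rho\le\rho_0$, then for every estimator $\tilde\theta$ there is a law in $\mathcal S$, with link $f$ and $\PP(\delta=0)\le\gamma$, under which
\[
\PP\big(\dist(\tilde\theta,\theta_0)\ge c\,\psi_{n,d}\big)\ge 2/5 .
\]
\end{theorem}

In particular, for such $L$ and $\rho$ and for $\alpha+\beta\ge1$, uniformly consistent estimation is possible if and only if $\log n/\log d\to\infty$.

\subsection{The upper bound}

Part i) follows from a bound on integrals with respect to $\hat F$. The bound also covers the mean of $Y$ and its survival probabilities.

\begin{proposition}\label{integrals}
Let $X$ be standard Gaussian and let Assumptions \ref{a2} and \ref{a3} hold. Let $k\ge\ell$, let $n$ exceed a constant, and let $g:(0,1]\to[-1,1]$ be measurable. With probability at least $1-96n^{-1/4}$,
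\[
\sup_{q\in\Pol_\ell,\ \|q\|_2\le1}\left|\int q(x)g(y)\,d\hat F-E[q(X)g(Y)]\right|\le K\big\{(k+1)^{-(\alpha+\beta)/2}+h\big\}.
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection on $\Pol_k$, and put $\epsilon_s=(k+1)^{-s/2}$. Norms and inner products treat the $w_j$ as fixed functions.

\textbf{Step 1: sampling error.} Let $(p_a)$ be an orthonormal basis of $\Pol_k$. Consider the $3J$ matrices with entries $\PP_n[\Xi\,p_a(X)p_b(X)]$, where $\Xi$ is one of $U_j$, $R_{j-1}$ and $\delta\one_{T\in I_j}g(T)$. By (\ref{hyper}) below, each entry has variance at most $9^k/n$. By Chebyshev's inequality, all these matrices are within $h^2$ of their expectations in Euclidean norm, except with probability
\[
3J^5N^29^k/n\le96n^{-1/4}.
\]
We work on this event. The rest of the proof is deterministic.

\textbf{Step 2: a telescoping identity.} Let $u_j(x)$, $r_j(x)$ and $b_j(x)$ be the conditional expectations of $U_j$, $R_j$ and $\delta\one_{T\in I_j}g(T)$ given $X=x$. Let $m_j(x)=E[g(Y)\mid Y>t_j,X=x]$ for $j<J$, and $m_J=0$. We have $r_0=1$, $r_J=0$ and $e^{-2L}\le u_j\le1$. In particular, the systems (\ref{balance}) are nonsingular for large $n$.

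The hazards are bounded, so the following hold uniformly in $x$, which we drop from the notation:
\begin{align}
u_j&=r_{j-1}-\int_{I_j}S\mu\bar G\,dt=S(t_{j-1})\bar G(t_j)+O(h^2),\label{uj}\\
b_j&=\bar G(t_j)\,E[g(Y)\one_{Y\in I_j}\mid X=x]+O(h^2)\nonumber\\
&=u_jm_{j-1}-r_jm_j+O(h^2).\nonumber
\end{align}
The atom of $Y$ causes no error in $b_J$, because it lies at $t_J$. Put $D_j=u_jw_j-r_{j-1}w_{j-1}$. Summing over $j$ gives
\begin{equation}\label{tele}
\sum_jw_jb_j=m_0+\sum_jD_jm_{j-1}+O(h^2)\sum_j|w_j| .
\end{equation}
Moreover, (\ref{balance}) and Step 1 give
\begin{equation}\label{PiD}
\|\Pi D_j\|_2\le h^2(\|w_j\|_2+\|w_{j-1}\|_2).
\end{equation}

\textbf{Step 3: comparison with the ideal weights.} Let $w_j^*=1/\bar G(t_j)$, $e_j=w_j-w_j^*$ and $\dot e_j=e_j-e_{j-1}$. By (\ref{uj}), $u_jw_j^*-r_{j-1}w^*_{j-1}=O(h^2)$. Therefore
\begin{equation}\label{Dj}
D_j=u_j\dot e_j+(u_j-r_{j-1})e_{j-1}+O(h^2),\qquad |u_j-r_{j-1}|\le Lh .
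\end{equation}
Since $w_j-w_{j-1}\in\Pol_k$, Lemma \ref{approx} gives $\|(I-\Pi)\dot e_j\|_2\le Kh\epsilon_\beta$. Using (\ref{Dj}),
\begin{align*}
e^{-2L}\|\Pi\dot e_j\|_2^2&\le\langle u_j\dot e_j,\Pi\dot e_j\rangle-\langle u_j(I-\Pi)\dot e_j,\Pi\dot e_j\rangle\\
&\le\|\Pi\dot e_j\|_2\big\{\|\Pi D_j\|_2+Kh(\|e_{j-1}\|_2+h+\epsilon_\beta)\big\}.
\end{align*}
By (\ref{PiD}), $\|\Pi D_j\|_2\le h^2(K+2\|e_{j-1}\|_2+\|\dot e_j\|_2)$. For small $h$ the last term can be absorbed, and we obtain
\[
\|\dot e_j\|_2\le Kh(\|e_{j-1}\|_2+h+\epsilon_\beta).
\]
As $e_0=0$ and $Jh=1$, Gronwall's lemma yields $\|e_j\|_2\le K(h+\epsilon_\beta)$. Consequently
\begin{equation}\label{three}
\|w_j\|_2\le K,\qquad\|\Pi D_j\|_2\le Kh^2,\qquad\|D_j\|_2\le Kh(h+\epsilon_\beta).
\end{equation}

\textbf{Step 4: conclusion.} By Step 1 and (\ref{three}), $\int qg\,d\hat F$ is within $Kh$ of $\sum_j\langle q,w_jb_j\rangle$. Also $\langle q,m_0\rangle=E[q(X)g(Y)]$. By (\ref{tele}), the error is at most
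\[
Kh+\sum_j\Big\{\|\Pi D_j\|_2\|qm_{j-1}\|_2+\|D_j\|_2\|(I-\Pi)(qm_{j-1})\|_2\Big\}.
\]
Lemma \ref{approx} and (\ref{three}) bound this by $Kh+K(h+\epsilon_\beta)\epsilon_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax} i)]
We first check that $k+1\ge ck_*$. Suppose that $k+1=sk_*$ with $s<1$. Then $k+1\le d$, and the maximality of $k$ gives $n^{1/4}<\{6ed/(k+1)\}^{k+1}$. Since $d/k_*=\Lambda\log\Lambda$, this reads
\[
\frac14<s\,\frac{\log(6e\Lambda\log\Lambda/s)}{\log\Lambda}\le s\{K+\log(1/s)\}.
\]
Hence $s\ge c$.

If $k<\ell$ or $n$ is bounded, then $\psi_{n,d}\ge c$ and there is nothing to prove. Otherwise apply Proposition \ref{integrals} with $g(y)=y$ and $q=\mathbf H\cdot M$, $|M|=1$, and then use (\ref{svd}). Both $h$ and the exceptional probability are $O(\psi_{n,d})$, because $k_*\le\log n$.
\end{proof}

\subsection{The lower bound}\label{seclower}

All our lower bounds use the following family. We perturb the survival function at early times and compensate at late times, so that the mean is unchanged. The censoring is perturbed in between.

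\begin{lemma}\label{family}
Let $I\subset(0,1)$ be a compact interval and let $\gamma\in(0,1)$. There are $c_0\in(0,1/2]$ and nonnegative $C^\infty$ functions $\lambda^*(t,m,A)$ and $\mu^*(t,\xi)$, defined for $t\in[0,1]$, $m$ within $c_0$ of $I$, and $|A|,|\xi|\le c_0$, with the following properties. If $Y$ and $C$ are independent with these hazards, then $EY=m$ and $\PP(\delta=0)\le\gamma$. The law of $(T,\delta)$ is
\[
Q(A,\xi,B),\qquad B=(m-A)(1+\xi),
\]
where $Q$ is an affine map from $\R^3$ to signed measures. The likelihood ratio of any two of these laws is at most $K$.
\end{lemma}

\begin{proof}
Write $I=[m_-,m_+]$ and fix $0<t_0<m_-/2$. Choose smooth positive functions $S_-$ and $S_+$ on $[0,1]$ with strictly negative derivatives, such that $S_\pm(0)=1$, $S_-=S_+$ on $[0,2t_0]$, $\int S_-<m_-$ and $\int S_+>m_+$. Put
\[
\chi_2=\frac{S_+-S_-}{\int(S_+-S_-)},\qquad S_0=S_--\chi_2\int S_- .
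\]
For $m$ near $I$, the function $S_0+m\chi_2$ is a convex combination of $S_-$ and $S_+$, and its integral is $m$.

Let $\chi_1$ be smooth, supported in $(0,t_0)$, with integral $1$. Let $\chi$ be smooth, equal to $0$ on $[0,t_0]$ and to $1$ on $[2t_0,1]$. Define
\[
S=S_0+A\chi_1+(m-A)\chi_2\ \text{ on }[0,1),\qquad\bar G(t)=e^{-\gamma t/2}\{1+\xi\chi(t)\}.
\]
For small $c_0$, the functions $S$, $\bar G$, $-S'$ and $-\bar G'$ lie between positive constants, and $\bar G(1)\ge1-\gamma$. Set $\lambda^*=-S'/S$ and $\mu^*=-\bar G'/\bar G$. Then $EY=\int S=m$.

The law of $(T,\delta)$ has density $-S'\bar G$ on $\{\delta=1\}$, density $-S\bar G'$ on $\{\delta=0\}$, and an atom $S(1-)\bar G(1)$ at $(1,1)$. These quantities lie between positive constants. They are affine in $A$ on $[0,t_0]$, affine in $\xi$ on $[t_0,2t_0]$, and affine in $(\xi,B)$ on $[2t_0,1]$.
\end{proof}

When $m$, $A$ and $\xi$ are functions of $x$, we denote by $P[m,A,\xi]$ the law with Gaussian $X$ and these conditional hazards. It satisfies (\ref{sim}) as soon as $m(x)=f(\theta_0'x)$, whatever $A$ and $\xi$ are. On the other hand, if $A$ and $\xi$ are centered random variables, then
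\begin{equation}\label{average}
E\big[Q\big(A,\xi,(m-A)(1+\xi)\big)\big]=Q\big(0,0,m-E[A\xi]\big).
\end{equation}
The data then look as if the mean were $m-E[A\xi]$.

\medskip
\begin{proof}[Proof of Theorem \ref{minimax} ii)]
\textbf{Step 1: the hypotheses.} Apply Lemma \ref{family} with $I=[1/4,3/4]$. Let $f(s)=1/2+\tau(\cos s+\sin s)$, where $\tau\le1/6$ is a small constant. Then
\[
|E[f(Z)H_\ell(Z)]|=\tau e^{-1/2}/\sqrt{\ell!}=:\rho_0 .
\]
In this proof, $k=\lceil4k_*\rceil$, $\omega=\sqrt k$ and $\varepsilon=\omega^{-\alpha-\beta}$. Note that $c\,\psi_{n,d}\le\varepsilon\le1$. Put $u=(x_1,x_2)$ and $[u]=(1+|u|^2)^{1/2}$, and define
\begin{equation}\label{twopoint}
\begin{gathered}
\theta^{(0)}=(1,0,\dots,0)',\qquad\theta^{(1)}=(\cos\varepsilon,\sin\varepsilon,0,\dots,0)',\\
m(x)=f(x'\theta^{(1)}),\qquad\Delta(u)=m(x)-f(x_1).
\end{gathered}
\end{equation}
We have $|\Delta|\le3\tau$, and $|\nabla^j\Delta|\le K\tau\varepsilon[u]$ for $0\le j\le\alpha$. With $\sigma^2=E[\sin^2Z]$, let
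\[
b(u)=\frac{c_0}{1+\omega^\beta/[u]},\qquad a(u)=\frac{\Delta(u)}{\sigma^2b(u)} .
\]
Then $0<b\le c_0$, and $|a|\le K\tau\le c_0$ for small $\tau$. Furthermore,
\begin{equation}\label{ab}
|\nabla^ja|\le K\omega^{-\alpha}[u]\quad(0\le j\le\alpha),\qquad|\nabla^jb|\le K\omega^{-\beta}[u]\quad(0\le j\le\beta).
\end{equation}
Let $W$ be the Gaussian field of Lemma \ref{field}, independent of the covariates. We compare
\[
P_0=P[f(x_1),0,0]\qquad\text{and}\qquad P_W=P[m,\ a\sin W,\ b\sin W].
\]
These laws have link $f$, and their indices are $\theta^{(0)}$ and $\theta^{(1)}$.

\textbf{Step 2: smoothness.} Let $s=\max(\alpha,\beta,1)$ and $p=8s^3$. By Lemma \ref{field} and Markov's inequality, with probability at least $0.99$ we have $\|\nabla^jW\|_p\le K\omega^j$ for $1\le j\le s$. On this event, the chain rule and H\"older's inequality give $\|\nabla^j\sin W\|_{p/s}\le K\omega^j$.

By (\ref{ab}), the derivatives of $a\sin W$ up to order $\alpha$, and those of $b\sin W$ up to order $\beta$, then have $L^{p/(2s)}$ norm at most $K$. After composition with $\lambda^*$ and $\mu^*$, the corresponding derivatives of the hazards have $L^{4s}$ norm at most $K$. Thus, for a suitable $L_0$, we have $P_0\in\mathcal S$, and $P_W\in\mathcal S$ with probability at least $0.99$.

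\textbf{Step 3: total variation.} Given $X_1,\dots,X_n$, the vector $(W(X_i))_{i\le n}$ is $\mathcal N(0,\Gamma)$, where $\Gamma$ has unit diagonal. Suppose that it were $\mathcal N(0,I_n)$ instead. Since $\sigma^2ab=\Delta$, identity (\ref{average}) shows that the sample would then have exactly the law $P_0^n$.

The total variation distance between these two Gaussian laws is at most $2|\Gamma-I_n|$. Indeed, if $|\Gamma-I_n|\le1/2$, their Kullback divergence is at most $|\Gamma-I_n|^2/2$ and Pinsker's inequality applies. Otherwise the bound is trivial. Since $k/d\le5k_*/d\le1/\Lambda$, Lemma \ref{field} gives
\[
d_{TV}\big(P_0^n,\,E[P_W^n]\big)\le2n(k/d)^{k/2}\le2n\Lambda^{-2k_*}=2/n .
\]

Finally, $\dist(\theta^{(0)},\theta^{(1)})\ge0.9\,\varepsilon$. Consider the probability that $\tilde\theta$ makes an error of at least $\varepsilon/3$. Its values under $P_0^n$ and under the mixture add up to at least $1-2/n$. For some law in $\mathcal S$, it is therefore at least $(0.99-2/n)/2\ge2/5$.
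\end{proof}

\section{Single-index censoring}\label{secindex}

From now on, $\alpha,\beta\ge1$. We replace Assumption \ref{a3} by a dimension reduction assumption.

\begin{assum}\label{a4}
$\mu(t,x)=\mu_0(t,v'x)$ and $\lambda(t,x)=\lambda_0(t,Vx)$, where $v$ is a unit vector and $V$ is a $3\times d$ matrix with orthonormal rows. The partial derivatives of $\lambda_0(t,z)$ up to order $\alpha$, and those of $\mu_0(t,z)$ up to order $\beta$, are continuous and bounded by $L(1+|z|)$.
\end{assum}

Here $v$, $V$, $\lambda_0$ and $\mu_0$ are unknown. Let $\mathcal I$ be the set of laws satisfying Assumptions \ref{a1}, \ref{a2} and \ref{a4}. These laws satisfy assumption (A0) of Lopez, Patilea and Van Keilegom (2013). After multiplying $L$ by a constant in the definition of $\mathcal S$, we have $\mathcal I\subset\mathcal S$. So $\hat\theta$ attains the rate $\psi_{n,d}$ on $\mathcal I$.

\subsection{The case of unrestricted computation}

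The next result shows that the obstruction of Theorem \ref{minimax} has disappeared. Its proof uses known tools: a least squares contrast for hazards (see Comte, Ga\"iffas and Guilloux, 2011) and the doubly robust synthetic data of Rubin and van der Laan (2007).

\begin{theorem}\label{rootn}
For all $n\ge d^2$ there is an estimator $\check\theta$ such that
\[
\sup_{\mathcal I}E[\dist(\check\theta,\theta_0)]\le K\Big\{d^{\ell/2}n^{-1/2}+(\log n)^Kn^{-\frac{\alpha}{2\alpha+4}-\frac{\beta}{2\beta+2}}\Big\}.
\]
If $\alpha\beta\ge3$, the right-hand side is at most $Kd^{\ell/2}n^{-1/2}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the hazards.} Write $\|g\|_*^2=\int_0^1\|g(t,\cdot)\|_2^2\,dt$. Put $\eta_1=n^{-\alpha/(2\alpha+4)}$ and $\eta_2=n^{-\beta/(2\beta+2)}$.

Changing $V$ into $\tilde V$ changes $\lambda$ by at most $K|V-\tilde V|$ in the norm $\|\cdot\|_*$. The region $|z|>K\sqrt{\log n}$ contributes at most $K/n$ to this norm. On its complement, the functions $\lambda_0$ have uniform metric entropy at most $K(\log n)^K\eta_1^{-4/\alpha}$ at scale $\eta_1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So the hazards $\lambda$ allowed by Assumptions \ref{a2} and \ref{a4} have a $K\eta_1$-net of log-cardinality at most $K(\log n)^K(d+n\eta_1^2)$.

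Using the first half of the sample, let $\hat\lambda$ minimize over this net the empirical mean of
\[
\int_0^T\tilde\lambda(t,X)^2dt-2\delta\one_{T<1}\tilde\lambda(T,X).
\]
The difference between the contrasts at $\tilde\lambda$ and at $\lambda$ is bounded. Its second moment is at most $K\|\tilde\lambda-\lambda\|_*^2$, and its mean is
\[
E\int_0^1S\bar G(\tilde\lambda-\lambda)^2dt\asymp\|\tilde\lambda-\lambda\|_*^2 .
\]
Bernstein's inequality and a union bound give
\[
E\|\hat\lambda-\lambda\|_*^2\le K(\log n)^K(d/n+\eta_1^2).
\]
Replacing $\delta\one_{T<1}$ by $1-\delta$, we obtain in the same way an estimator $\hat\mu$, with $\eta_2$ in place of $\eta_1$.

\textbf{Step 2: synthetic data.} Let
\[
m(t,x)=E[Y\mid Y>t,X=x]=t+\int_t^1e^{-\int_t^s\lambda}\,ds .
\]
Define $\hat m$ from $\hat\lambda$ by the same formula, and let $\hat w(t,x)=\exp\int_0^t\hat\mu$. On the second half of the sample, form the bounded variables
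\[
Y^*=\{\delta T+(1-\delta)\hat m(T,X)\}\hat w(T,X)-\int_0^T(\hat m\hat\mu\hat w)(t,X)\,dt .
\]
We argue conditionally on the first half. Since $\partial_t(\bar G\hat w)=(\hat\mu-\mu)\bar G\hat w$,
\[
E[\delta T\hat w(T,X)\mid X]=E[Y\mid X]+\int_0^1(\hat\mu-\mu)\,mS\bar G\hat w\,dt .
\]
Adding the other two terms gives
\[
\mathcal B(X):=E[Y^*\mid X]-E[Y\mid X]=\int_0^1(\hat m-m)(\mu-\hat\mu)S\bar G\hat w\,dt .
\]
So $|\mathcal B|\le K$ and $\|\mathcal B\|_1\le K\|\hat\lambda-\lambda\|_*\|\hat\mu-\mu\|_*$. Let $q\in\Pol_\ell$ with $\|q\|_2\le1$. Truncating $q$ at $(K\log n)^{\ell/2}$ and using (\ref{hyper}), we get
\[
|\langle q,\mathcal B\rangle|\le K(\log n)^{\ell/2}\|\mathcal B\|_1+K/n .
\]

Let $\check M$ be the average of $Y^*\mathbf H(X)$ over the second half, and let $\check\theta$ be a leading left singular vector of $\check M$. Then
\[
E|\check M-M_0|\le Kd^{\ell/2}n^{-1/2}+K(\log n)^K\big(\sqrt{d/n}+\eta_1\big)\big(\sqrt{d/n}+\eta_2\big).
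\]
The result follows from (\ref{svd}) and $d\le\sqrt n$. The exponent of $n$ in $\eta_1\eta_2$ is less than $-1/2$ exactly when $\alpha\beta>2$.
\end{proof}

\subsection{The case of statistical query algorithms}

The estimator $\check\theta$ requires an exhaustive search. We now restrict computation by means of the statistical query model (Kearns, 1998; Feldman et al., 2017).

Fix $\kappa\ge1$. A \emph{query} is a function $\varphi(x,t,\delta)$ whose absolute value is bounded by a function of $x$ of $L^2$ norm at most $1$. An \emph{admissible answer} is any number within $n^{-\kappa}$ of $E[\varphi(X,T,\delta)]$. An \emph{algorithm with budget $n^\kappa$} sees the law only through admissible answers to at most $n^\kappa$ adaptively chosen queries. It may be randomized, and its other computations are free. This is the standard model for procedures that access the data through averages, such as moment, spectral and gradient methods.

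Our estimator can be run with budget $n$. It uses only the entries of the matrices in Step 1 of Proposition \ref{integrals}. After division by $3^k$, these are $3JN^2\le n$ queries. Admissible answers determine each matrix to within $3^kN/n\le h^2$, which is all that the proof requires. So the error is at most $K\psi_{n,d}$ for all admissible answers.

We call a link \emph{regular} if it takes its values in a compact interval $I\subset(0,1)$, has $\alpha+1$ bounded continuous derivatives, and satisfies $|E[f(Z)H_\ell(Z)]|\ge\rho$.

\begin{theorem}\label{sq}
Let $f$ be any regular link, let $\gamma\in(0,1)$ and let $\kappa\ge1$. There are constants $L_0,d_0,c>0$ such that the following holds for $L\ge L_0$ and
\[
d_0\le d\le n\le\exp\{d/(400\kappa^2)\}.
\]
For every algorithm with budget $n^\kappa$, there are a law in $\mathcal I$, with link $f$ and $\PP(\delta=0)\le\gamma$, and admissible answers for which the output $\tilde\theta$ satisfies
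\[
\PP\big(\dist(\tilde\theta,\theta_0)\ge c\,\psi_{n,d}\big)\ge1/2 .
\]
\end{theorem}

The main ingredient is a deterministic analogue of (\ref{average}), proved in Section \ref{secmatch}.

\begin{proposition}\label{matching}
Let $f$ be regular and let $c_0$ be given by Lemma \ref{family}. There are $c,K>0$ with the following property. Let $k\ge1$ and $0<\varepsilon\le ck^{-(\alpha+\beta)/2}$, and put $m(u,z)=f(u\cos\varepsilon+z\sin\varepsilon)$ for $u,z\in\R$. Then there are functions $A(u,z)$ and $\xi(z)$, of class $C^\alpha$ and $C^\beta$, such that:

i) $|A|,|\xi|\le c_0$. The derivatives of $\xi$ up to order $\beta$, and those of $A$ of order less than $\alpha$, are bounded by $K$. The derivatives of $A$ of order $\alpha$ are bounded by $K(1+|z|)$.

ii) For every $u$, the three functions of $z$
\[
A(u,z),\qquad\xi(z),\qquad\{m(u,z)-A(u,z)\}\{1+\xi(z)\}-m(u,0)
\]
are orthogonal to all polynomials of degree at most $k$.
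\end{proposition}

\begin{proof}[Proof of Theorem \ref{sq}]
\textbf{Step 1: the hypotheses.} Take $k=\lceil12\kappa k_*\rceil$ and $\varepsilon=ck^{-(\alpha+\beta)/2}\le1$. Let $\theta^{(0)}$ be the first coordinate vector. For a unit vector $v\perp\theta^{(0)}$, define
\[
P_v=P[m(x_1,v'x),\,A(x_1,v'x),\,\xi(v'x)],\qquad P_\emptyset=P[m(x_1,0),0,0].
\]
By part i) of Proposition \ref{matching} and the chain rule, $P_v\in\mathcal I$ for a suitable $L_0$. Its link is $f$ and its index is $\theta_v=\theta^{(0)}\cos\varepsilon+v\sin\varepsilon$.

By Lemma \ref{family} and part ii), the likelihood ratio of one observation has the form
\[
dP_v/dP_\emptyset=1+G_v,\qquad G_v=G(x_1,t,\delta;v'x).
\]
Here $|G|\le K$, and $G$ is orthogonal to $\Pol_k$ in its last argument. Under $P_\emptyset$, the last $d-1$ covariates are independent of the first covariate and of $(T,\delta)$. For unit vectors $v$ and $\tilde v$, we have $E[H_i(v'X)H_j(\tilde v'X)]=\one_{i=j}(v'\tilde v)^j$. Expanding $G$ in Hermite polynomials therefore gives
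\begin{equation}\label{corr}
|E_\emptyset[G_vG_{\tilde v}]|\le K|v'\tilde v|^{k+1}.
\end{equation}

Two independent uniform unit vectors of $\R^{d-1}$ satisfy $\PP(|v'\tilde v|>s)\le2e^{-(d-1)s^2/2}$. By a union bound, there is a set $\mathcal V$ of $\lceil n^{4\kappa}\rceil$ unit vectors orthogonal to $\theta^{(0)}$ whose distinct elements satisfy
\[
|v'\tilde v|\le(20\kappa/\Lambda)^{1/2}\le\Lambda^{-1/4}\le1/2 .
\]
For such pairs, (\ref{corr}) is at most $K\Lambda^{-3\kappa k_*}=Kn^{-3\kappa}$.

\textbf{Step 2: counting.} Let $\varphi$ be a query. Let $\nu$ be the number of $v\in\mathcal V$ for which $E_\emptyset\varphi$ is not an admissible answer under $P_v$, that is, for which $|E_\emptyset[\varphi G_v]|>n^{-\kappa}$. We have $E_\emptyset\varphi^2\le1$. So the sum of $(E_\emptyset[\varphi G_v])^2$ over these $v$ is at most the largest eigenvalue of the Gram matrix of the corresponding $G_v$. This gives
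\[
\nu n^{-2\kappa}\le K(1+\nu n^{-3\kappa}),
\]
and hence $\nu\le2Kn^{2\kappa}$ for large $n$.

Under $P_v$, let the answer be $E_\emptyset\varphi$ whenever this is admissible, and the true expectation otherwise. Fix the random seed of the algorithm. For all but $2Kn^{3\kappa}$ vectors $v$, the run coincides with the run in which every answer is $E_\emptyset\varphi$. The output is then the same.

The $\theta_v$ are at mutual distance at least $\sin\varepsilon$. So this output is at distance less than $(\sin\varepsilon)/2$ from at most one of them. Averaged over the seed and over $v\in\mathcal V$, the probability of an error less than $(\sin\varepsilon)/2$ is at most $(2Kn^{3\kappa}+1)/n^{4\kappa}\le1/2$. Since $\sin\varepsilon\ge c\,\psi_{n,d}$, the theorem follows.
\end{proof}

The proof applies to every smaller value of $\varepsilon$, and the known vector $\theta^{(0)}$ is within $\varepsilon$ of the true index. So a preliminary estimate of $\theta_0$ with error $\varepsilon\le c\,\psi_{n,d}$ cannot be uniformly improved to error $\varepsilon/3$ by such an algorithm. In particular, restricting the optimization to a shrinking neighborhood of $\theta_0$ does not remove the obstruction.

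\subsection{The case of arbitrary polynomial-time algorithms}

Consider the following testing problem in dimension $p$, with $\omega=(8\pi p)^{1/2}$. One observes polynomially many independent pairs $(\tilde X_i,\Psi_i)$, where $\tilde X_i\sim\mathcal N(0,I_p)$. Under the first hypothesis,
\[
\Psi_i=\omega v'\tilde X_i+Z_i\pmod{2\pi},
\]
where $v$ is a hidden uniform unit vector and the $Z_i$ are independent standard normal variables. Under the second, $\Psi_i$ is uniform and independent of $\tilde X_i$.

Up to scaling, this is the continuous LWE problem of Bruna et al.\ (2021), with frequency $2\sqrt p$ and noise width $(2\pi)^{-1/2}$. They prove that a polynomial-time algorithm for this problem yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. The hardness of those problems therefore implies the following assumption. As is usual in this setting, we disregard the rounding of real numbers.

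\begin{assum}\label{a5}
No polynomial-time algorithm distinguishes the two hypotheses above with advantage bounded away from zero.
\end{assum}

\begin{theorem}\label{lwe}
Let Assumption \ref{a5} hold. Let $f$ be a regular link computable in polynomial time, and let $\gamma\in(0,1)$. There are $L_0,c>0$ such that, for $L\ge L_0$, no estimator with sample size and running time polynomial in $d$ satisfies
\[
\PP\big(\dist(\tilde\theta,\theta_0)\le c\,d^{-(\alpha+\beta)/2}\big)\ge2/3
\]
for all large $d$ and all laws in $\mathcal I$ with link $f$ and $\PP(\delta=0)\le\gamma$.

In particular, no estimator computable in time polynomial in $(n,d)$ has risk $O(d^{a_1}n^{-a_2})$ over $\mathcal I$, for any $a_1,a_2>0$.
\end{theorem}

\begin{proof}
Write $x=(u,\tilde x)\in\R^2\times\R^p$, with $p=d-2$. Use the notation (\ref{twopoint}) with $\varepsilon=c_1^2\omega^{-\alpha-\beta}$, where $c_1$ is a small constant. With the cutoff $\zeta$ of Section \ref{secmatch}, put
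\[
b=c_1\omega^{-\beta},\qquad a(u)=2b^{-1}\Delta(u)\zeta(|u|/\omega),\qquad\Theta=\omega v'\tilde x .
\]
For $0\le j\le\alpha$, we have $|\nabla^ja|\le Kc_1\omega^{-\alpha}[u]\one_{|u|\le2\omega}\le Kc_1$. The derivatives of $a\cos\Theta$ of order less than $\alpha$ are therefore bounded, and those of order $\alpha$ are at most $K[u]$. Hence
\[
P_v=P[m,\ a\cos\Theta,\ b\cos\Theta]
\]
belongs to $\mathcal I$, with link $f$ and index $\theta^{(1)}$. Under $P_v$, the conditional law of $(T,\delta)$ is
\begin{equation}\label{trig}
Q\Big(a\cos\Theta,\ \ b\cos\Theta,\ \ m-\frac{ab}2+(bm-a)\cos\Theta-\frac{ab}2\cos2\Theta\Big).
\end{equation}

Given a pair $(\tilde X,\Psi)$, draw $u\sim\mathcal N(0,I_2)$ and set $X=(u,\tilde X)$. Draw $(T,\delta)$ from (\ref{trig}), with $\cos\Theta$ replaced by $e^{1/2}\cos\Psi$ and $\cos2\Theta$ replaced by $e^2\cos2\Psi$. The resulting argument $(A,\xi,B)$ of $Q$ is within $Kc_1$ of $(0,0,m)$. For small $c_1$ it therefore defines a probability law, namely the one given by Lemma \ref{family} for the mean $A+B/(1+\xi)$. This sampling step takes polynomial time and does not use $v$.

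Under the first hypothesis, $E[e^{j^2/2}\cos j\Psi\mid\tilde X,v]=\cos j\Theta$ for $j=1,2$. Since $Q$ is affine, the simulated observation has exactly the law $P_v$.

Under the second hypothesis, the cosines average to zero, and the conditional law is $Q(0,0,m-ab/2)$. This equals $Q(0,0,f(x_1))$ unless $|u|>\omega$, an event of probability $e^{-\omega^2/2}$. A sample of polynomial size is then within $o(1)$ in total variation of a sample from $P[f(x_1),0,0]$. This law belongs to $\mathcal I$ and has index $\theta^{(0)}$.

An estimator whose error is at most $\varepsilon/3$ with probability $2/3$ would distinguish the two hypotheses with advantage $1/3-o(1)$. This proves the first claim. For the second, take $n$ equal to a large power of $d$ and apply Markov's inequality.
\end{proof}

\section{Appendix}\label{secapp}

\subsection{Some results on Gaussian polynomials}

We use two classical facts (see Janson, 1997). The first is hypercontractivity:
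\begin{equation}\label{hyper}
\|p\|_r\le(r-1)^{k/2}\|p\|_2,\qquad p\in\Pol_k,\quad r\ge2 .
\end{equation}
For the second, let $g$ be of class $C^s$, with square integrable derivatives of orders $0$ to $s$, and let $g_j$ be its Hermite component of degree $j$. Then
\begin{equation}\label{sobolev}
\|\nabla^sg\|_2^2=\sum_jj(j-1)\cdots(j-s+1)\|g_j\|_2^2 .
\end{equation}

\begin{lemma}\label{approx}
In the notation of the proof of Proposition \ref{integrals}, for $q\in\Pol_\ell$ with $\|q\|_2\le1$,
\[
\|(I-\Pi)(qm_j)\|_2\le K\epsilon_\alpha,\qquad\|(I-\Pi)(w_j^*-w_{j-1}^*)\|_2\le Kh\epsilon_\beta .
\]
\end{lemma}

\begin{proof}
By (\ref{sobolev}), any function $\phi$ of class $C^s$ satisfies
\[
\|(I-\Pi)\phi\|_2\le K\epsilon_s\max_{0\le i\le s}\|\nabla^i\phi\|_2 .
\]
For $j<J$, we have
\[
m_j=\int_{t_j}^1g(t)\lambda(t)e^{-\int_{t_j}^t\lambda}\,dt+g(1)e^{-\int_{t_j}^1\lambda}.
\]
A derivative of $m_j$ of order $i\le\alpha$ is a finite sum of time integrals of tensor products of at most $\alpha$ derivatives of $\lambda$, with bounded scalar coefficients. The inequalities of Minkowski and H\"older give $\|\nabla^im_j\|_4\le K$.

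Applying (\ref{hyper}) to each entry of $\nabla^iq$, and then (\ref{sobolev}), we get $\|\nabla^iq\|_4^2\le3^\ell\|\nabla^iq\|_2^2\le3^\ell\ell^i$. The first bound now follows from Leibniz's rule.

For the second, write $w_j^*-w_{j-1}^*=\int_{I_j}\mu(t)\,e^{\int_0^t\mu}dt$. By the same argument, the derivatives of this function of orders $0$ to $\beta$ have $L^2$ norm at most $Kh$.
\end{proof}

\subsection{A smooth field with nearly independent values}

\begin{lemma}\label{field}
For all $d,k\ge1$ there is a centered Gaussian field $W$ on $\R^d$, with smooth paths and unit variance, whose covariance $\Gamma$ satisfies
\[
E[\Gamma(X_1,X_2)^2]\le(k/d)^k
\]
for independent standard Gaussian vectors $X_1,X_2$. For $j\ge1$ and $p\ge2$, we have $E\|\nabla^jW\|_p^p\le Kk^{jp/2}$, where $K$ depends only on $j$ and $p$.
\end{lemma}

\begin{proof}
Let $\Sigma_k$ be the position after $k$ steps of the simple random walk on $\mathbb Z^d$. With independent standard normal coefficients $g_z$ and $\tilde g_z$, put
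\[
\tilde W(y)=\sum_{z\in\mathbb Z^d}\PP(\Sigma_k=z)^{1/2}\{g_z\cos z'y+\tilde g_z\sin z'y\}.
\]
Let $W(x)=\tilde W(2\pi\Phi(x_1),\dots,2\pi\Phi(x_d))$, where $\Phi$ is the normal distribution function.

The covariance of $\tilde W$ is $E\cos\{\Sigma_k'(y-\tilde y)\}$. The change of variables sends the Gaussian law to the uniform law on the torus. By Parseval's identity,
\[
E[\Gamma(X_1,X_2)^2]=\sum_z\PP(\Sigma_k=z)^2=\PP(\Sigma_{2k}=0).
\]
The walk returns to $0$ only if its steps can be grouped in opposite pairs. So this probability is at most $(2k-1)!!\,(2d)^{-k}\le(k/d)^k$.

Next, $E|\nabla^j\tilde W(y)|^2=E|\Sigma_k|^{2j}$. Expand $|\Sigma_k|^{2j}$ as a sum of products of inner products of steps. By symmetry, only the products in which every step occurs an even number of times have nonzero mean. Hence $E|\Sigma_k|^{2j}\le(2j-1)!!\,k^j$. The moments of the norm of a Gaussian vector are comparable, with constants free of the dimension. Thus $E|\nabla^j\tilde W(y)|^p\le Kk^{jp/2}$.

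Finally, the change of variables acts on each coordinate separately and has bounded derivatives. The chain rule writes $\nabla^jW$ as a sum over the partitions of $\{1,\dots,j\}$. The term of a partition with $i$ blocks vanishes unless the indices are constant on each block. Its remaining entries are those of $\nabla^i\tilde W$, multiplied by bounded factors. So $|\nabla^jW|\le K\sum_{i=1}^j|\nabla^i\tilde W|$, and Fubini's theorem completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{matching}}\label{secmatch}

Here $\Pol_k$ consists of polynomials in $z$ alone. Fix a smooth even function $\zeta:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
\[
\omega=K_1\sqrt k,\qquad b=\tfrac12c_0\,\omega^{-\beta},
\]
and assume that $\varepsilon\le c_2\omega^{-\alpha-\beta}$. The constants $K_1\ge1$ and $c_2\le1$ are chosen below, and the other constants in this proof do not depend on them.

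We call a quantity \emph{negligible} if it is bounded by $K^k\omega^Ke^{-c\omega^2}$, uniformly in $u$, $z$ and the Hermite index. By taking $K_1$ large, any finite number of negligible quantities can be made as small as we wish, simultaneously for all $k$.

\medskip
\textbf{Step 1: construction of $\xi$.} Let $\zeta_k(z)=\zeta(z/(10\sqrt k))$. For $p\in\Pol_k$, inequality (\ref{hyper}) gives
\begin{equation}\label{cut}
\langle1-\zeta_k,p^2\rangle\le3^k\,\PP(|Z|>10\sqrt k)^{1/2}\|p\|_2^2\le10^{-3}\|p\|_2^2 .
\end{equation}
The derivatives of $\zeta_kp$ of orders $0$ to $\max(\alpha,\beta)$ are bounded by $K^k\|p\|_2$. This follows from Cram\'er's inequality $|H_j(z)|\le2e^{z^2/4}$ and from $H_j'=\sqrt jH_{j-1}$.

Let $\phi_j$ be the product of $H_j$ and the normal density. Its Fourier transform is $\hat\phi_j(s)=(-is)^je^{-s^2/2}/\sqrt{j!}$. Since $|s|^j/\sqrt{j!}\le2^{j/2}e^{s^2/4}$, we have
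\begin{equation}\label{fourier}
|\hat\phi_j(s)|+|\hat\phi_j'(s)|+|\hat\phi_j''(s)|\le K^k(1+s^2)e^{-s^2/4},\qquad j\le2k .
\end{equation}
In particular, the projections of $\cos\omega z$ and $\cos2\omega z$ on $\Pol_{2k}$ have negligible norm. By (\ref{cut}), there is $p_0\in\Pol_k$, of negligible norm, such that
\[
\eta(z)=\cos\omega z-\zeta_k(z)p_0(z)
\]
is orthogonal to $\Pol_k$. Set $\xi=b\eta$. For large $K_1$ we have $|\eta|\le2$, and $\xi$ has all the required properties.

\medskip
\textbf{Step 2: a correction device.} Let $p,q\in\Pol_k$. By (\ref{hyper}), $\|pq\|_2\le3^k\|p\|_2\|q\|_2$ and $\|q^2\|_2\le3^k\|q\|_2^2$. Step 1 then shows that $\|p+\eta q\|_2^2$ differs from $\|p\|_2^2+\|q\|_2^2/2$ by a negligible multiple of $\|p\|_2^2+\|q\|_2^2$. Together with (\ref{cut}), this gives, for large $K_1$,
\[
\langle\zeta_k,(p+\eta q)^2\rangle\ge\tfrac14(\|p\|_2^2+\|q\|_2^2).
\]
So the Gram matrix of the functions $H_j$ and $\eta H_j$, $j\le k$, for the weight $\zeta_k$ has an inverse of operator norm at most $4$. Consequently, for any $y,\tilde y\in\R^{k+1}$, there is a function $A_1=\zeta_k(p+\eta q)$, depending linearly on $(y,\tilde y)$, such that
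\begin{equation}\label{solve}
\langle A_1,H_j\rangle=y_j,\qquad\langle\eta A_1,H_j\rangle=\tilde y_j,\qquad0\le j\le k .
\end{equation}
Its derivatives of orders $0$ to $\alpha$ are bounded by $K^k\omega^\alpha(|y|+|\tilde y|)$.

\medskip
\textbf{Step 3: an approximate solution.} Let
\[
D(u,z)=\{m(u,z)-m(u,0)\}\{1+\xi(z)\}.
\]
Then $|\partial_u^iD|\le K\varepsilon|z|$ for $0\le i\le\alpha$. The third function in ii) equals $m(u,0)\xi-A+(D-A\xi)$. It is therefore enough to make $A$ and $D-A\xi$ orthogonal to $\Pol_k$.

Let $\mathcal L$ be the Fourier multiplier in $z$ with symbol $\zeta(4s/\omega)$. It is the convolution with a fixed even Schwartz kernel, rescaled to width $1/\omega$. Hence $|\partial_u^i\partial_z^j\mathcal LD|\le K\varepsilon\omega^j(1+|z|)$ for $i+j\le\alpha$. Define
\[
A_0(u,z)=2b^{-1}\,\zeta(z/\omega)\cos(\omega z)\,\mathcal LD(u,z).
\]
For $i+j\le\alpha$, we obtain
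\begin{equation}\label{A0}
|\partial_u^i\partial_z^jA_0|\le Kc_2\,\omega^{j-\alpha}(1+|z|)\one_{|z|\le2\omega}.
\end{equation}
The right-hand side is at most $Kc_2$ when $j<\alpha$. Since $\alpha\ge1$, we can choose $c_2$ so that $|A_0|\le c_0/2$.

We claim that, for $j\le k$, the residuals
\begin{equation}\label{resid}
y_j(u)=-\langle A_0,H_j\rangle,\qquad\tilde y_j(u)=b^{-1}\langle D-A_0\xi,H_j\rangle
\end{equation}
are negligible, as are their derivatives up to order $\alpha$.

First replace $\zeta(z/\omega)$ by $1$ in $A_0$. By the Cauchy-Schwarz inequality and the Gaussian tail bound, the change is negligible. Next replace $\xi$ by $b\cos\omega z$ in the product $A_0\xi$. By Step 1, this change is negligible too. The functions $A_0$ and $D-A_0\xi$ have now become
\[
2b^{-1}\cos(\omega z)\,\mathcal LD\qquad\text{and}\qquad D-\mathcal LD-\cos(2\omega z)\,\mathcal LD .
\]
The operator $\mathcal L$ is symmetric for Lebesgue measure. So it remains to bound $\int\partial_u^iD\cdot\phi\,dz$, where $\phi$ is one of
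\[
\phi_j-\mathcal L\phi_j,\qquad\mathcal L(\phi_j\cos\omega z),\qquad\mathcal L(\phi_j\cos2\omega z).
\]
In each case, $\hat\phi$ involves $\hat\phi_j$ only at frequencies of modulus at least $\omega/4$. By (\ref{fourier}), $\hat\phi$ and $\hat\phi''$ have negligible norm in $L^2(ds)$. By the Cauchy-Schwarz inequality and Plancherel's theorem,
\[
\int|z||\phi(z)|\,dz\le K\Big(\int(1+z^2)^2\phi(z)^2dz\Big)^{1/2}
\]
is negligible. Since $|\partial_u^iD|\le K|z|$, the claim follows.

\medskip
\textbf{Step 4: conclusion.} For each $u$, let $A_1(u,\cdot)$ solve (\ref{solve}) with the data (\ref{resid}), and put $A=A_0+A_1$. Then $A$ and $D-A\xi$ are orthogonal to $\Pol_k$, which proves ii). By linearity, $A_1$ and its derivatives in $(u,z)$ up to order $\alpha$ are negligible. For large $K_1$, they are at most $c_0/2$. Together with (\ref{A0}), this proves i).\ \rule{0.5em}{0.5em}

\end{document}
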